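# Robustness Limits of Linear Consensus Networks with Memory: the Exact Worst-Case $H_2$ Performance at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recalling one past state is known to reduce the noise in a consensus network. This paper determines how much can be gained from memory of a given depth $\theta$. We consider first-order agents with additive process noise on connected undirected graphs, under all linear time-invariant protocols that apply common real weights to the last $m=\theta+1$ states and neighbor sums. If the nonzero Laplacian eigenvalues are only known to lie in an interval with endpoint ratio $\kappa$, the smallest worst-case $H_2$ metric per mode is exactly $\cosh^{2m}\big(\frac{\ln\kappa}{2m}\big)$. The optimal protocol is unique and explicit. For a known graph with unit edge weights, the same function of a normalized Kirchhoff index gives the optimum, up to factors depending only on the maximum degree. On chains and rings of $n$ agents, the least depth at which the metric per mode can be held below a fixed $v>1$ is $(1+o(1))\ln^2n/(4\ln v)$. The single-recall protocol, in its standard gain range, needs depth at least of order $n$. Finally, for protocols that only reweight past local updates and have a free gain, the depth needed in the worst case is of order $\kappa^{1/3}$ with nonnegative weights, and asymptotically four times the optimum with real weights.

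## I. Introduction

Agents that average their states with their neighbors also pass on each other's disturbances. Under persistent noise they never agree exactly. Their steady-state mean-square disagreement, the $H_2$ performance metric, is a standard measure of how robust the network is.

Without memory, this metric is well understood. It is an explicit function of the Laplacian spectrum [2] and is closely tied to effective resistances and hitting times [3], [4]. For static local feedback on a ring, the disagreement per agent grows linearly with the number of agents [5].

Memory has mostly been used to accelerate convergence [6]–[10]. For that purpose, depth is of limited value. Sarlette [7] and Yi et al. [8] showed that a single past state already gives the best worst-case rate over a spectral interval. Dai et al. [9] reached the same conclusion when past neighbor information is stored as well.

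Less is known about memory and noise. Mohammadi et al. [11] studied noisy two-step momentum methods on quadratics, whose modes are those of depth-one consensus protocols. Their bounds imply that the best worst-case variance under iterate noise is of order $\kappa$, the ratio of the extreme eigenvalues. Three-step methods are treated in [12]. The closest work is that of Wang et al. [1], in which each agent mixes its current local update with one update from $\theta$ steps earlier. They computed the $H_2$ metric, proved that an equal mixture never increases it, and found the best depth in two ranges of the coupling gain. These results compare members of one family of protocols. They leave open the following question: *what is the best robustness that linear memory of depth $\theta$ can deliver?*

We answer it for first-order agents on undirected graphs, and for the time-invariant protocols of [9] with arbitrary real weights shared by all agents. This class contains the protocol of [1]. The contributions are as follows.

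1) We find the exact minimax value of the $H_2$ metric over a spectral interval at every depth, together with the unique optimal protocol. Unlike the convergence rate, it improves with every additional step of memory. Depth of order $\ln^2\kappa$ is necessary and sufficient to keep the worst-case metric per mode bounded.

2) For every connected weighted graph, we bound the optimal metric from both sides in terms of the Kirchhoff index. For unit edge weights and bounded degree, the bounds match up to constants that do not depend on the depth or the network size. On chains, ring lattices of fixed degree and two-dimensional tori, we obtain the required depth with its leading constant.

3) We determine the worst-case cost of only reweighting past local updates, as in [1]. With nonnegative weights, the required depth is of order $\kappa$ in the gain range analyzed there, and of order $\kappa^{1/3}$ if the gain is free. With real weights and a free gain, it is asymptotically four times the optimum.

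The tools are classical. We use the reflection coefficients of linear prediction [13]. The optimal protocol is built from Geronimus polynomials, whose reflection coefficients are constant, and one identity below is a form of the Christoffel–Darboux formula [14]. Lemma 4 adapts the conformal mapping argument of gain margin theory [15], a theory applied to convergence rates in [8], [9]. To our knowledge, the resulting $H_2$ limits are new.

Section II collects the preliminaries and Section III states the problem. The main results are proved in Section IV and discussed in Section V. Section VI concludes.

**Notations:** $\mathbb D$ is the closed unit disk, $\mathbb T$ is the unit circle, and $\langle g\rangle$ is the mean of $g$ over $\mathbb T$. All polynomials have real coefficients. Unless stated otherwise, $\Theta(\cdot)$ hides only absolute positive constants.

## II. Preliminaries

Let $\mathcal G$ be a connected undirected graph on $n\ge2$ vertices, with edge weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$.

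For an integer $m\ge1$ and $X\ge1$, define
$$\Gamma_m(X)=\cosh^{2m}\Big(\frac{\ln X}{2m}\Big).$$
The derivative of $\ln\Gamma_m$ with respect to $\ln X$ lies in $[0,1)$. Hence $\Gamma_m(X)$ increases in $X$, the ratio $\Gamma_m(X)/X$ decreases, and $\Gamma_m(X)\le X$. For $X>1$, the value $\Gamma_m(X)$ strictly decreases in $m$, because $(\ln\cosh s)/s$ increases in $s$. Taylor expansion gives
$$\ln\Gamma_m(X)=(1+o(1))\frac{\ln^2X}{4m}\qquad\text{as }\frac{\ln X}{m}\to0.\tag{1}$$

**Definition 1.** Let $\mathcal S_m$ be the set of polynomials $f$ of degree at most $m$ with $f(0)=1$ and no zero in $\mathbb D$. For $f\in\mathcal S_m$, put
$$J(f)=\langle|f|^{-2}\rangle,\qquad E(f)=f(1)\,[\,mf(1)-2f'(1)\,].$$
If $f$ has a zero in $\mathbb D$, put $J(f)=\infty$.

**Lemma 1** (Levinson recursion, [13], [14]). *The recursion*
$$F_0=1,\qquad F_j(z)=F_{j-1}(z)+k_jz^jF_{j-1}(1/z)$$
*defines a bijection $(k_1,\dots,k_m)\mapsto F_m$ from $(-1,1)^m$ onto $\mathcal S_m$. Moreover, $J(F_m)=\prod_{j=1}^m(1-k_j^2)^{-1}$.*

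The numbers $k_j$ are called the reflection coefficients of $F_m$. The next lemma is the source of our lower bounds.

**Lemma 2.** *Let $f\in\mathcal S_m$, $s\ge0$ and $k=\tanh s$.*

1) *If $J(f)\le\cosh^{2m}s$, then $(1-k)^m\le f(1)\le(1+k)^m$. Equality on the left forces all reflection coefficients to equal $-k$. Equality on the right forces them all to equal $k$.*
2) *$J(f)E(f)\ge1$.*
3) *Let $s>0$ and $X=e^{2ms}$. If $Y\ge J(f)$ and $YE(f)\ge X$, then $Y\ge k^k\,\Gamma_m(X)$.*

*Proof.* See Appendix A. ∎

For the constructions, fix $s>0$, let $k=\tanh s$, and define
$$S_0=1,\quad N_0=0,\qquad S_j=S_{j-1}+kN_{j-1},\quad N_j=z\,(kS_{j-1}+N_{j-1}).\tag{2}$$
Write $S=S_m$, $N=N_m$, $\tau=\tanh(ms)$ and $V=\cosh^{2m}s=(1-k^2)^{-m}$. Both $S$ and $N$ have nonnegative coefficients and degree at most $m$. Directly from (2),
$$S(0)=1,\qquad N(0)=0,\qquad S(1)\pm N(1)=(1\pm k)^m,\qquad N(1)=\tau S(1).$$

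**Lemma 3.** *The following statements hold.*

1) *For real $\xi$ with $|\xi|\tau<1$, we have $S-\xi N\in\mathcal S_m$ and*
$$J(S-\xi N)\le V\max\Big\{1,\frac{1-\tau^2}{1-\xi^2\tau^2}\Big\}.$$
2) *The only zero of $S-N/\tau$ in $\mathbb D$ is a simple zero at $z=1$.*
3) *On $\mathbb T$, we have $|S|^2-|N|^2=1/V$ and $|S-N|^2\ge|z-1|/(32V)$.*

*Proof.* See Appendix B. ∎

## III. Problem Statement

As in [1], the agents obey
$$x_i(t+1)=u_i(t)+\omega_i(t),$$
where the noises have zero mean and unit variance and are uncorrelated across agents and time. A *protocol of depth $\theta$* is a rule
$$u_i(t)=\sum_{l=0}^{\theta}\Big(p_l\,x_i(t-l)+q_l\sum_{j}a_{ij}\,[x_j(t-l)-x_i(t-l)]\Big),\qquad\sum_{l=0}^\theta p_l=1,\tag{3}$$
with real $p_l$ and $q_l$. The constraint says that every agreement state is an equilibrium. Throughout, $m=\theta+1$.

A subclass of (3) only reweights past local updates:
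$$u_i(t)=\sum_{l=0}^\theta\alpha_l\,\varphi_i(t-l),\qquad\varphi_i(t)=x_i(t)+\beta\sum_ja_{ij}[x_j(t)-x_i(t)],\tag{4}$$
where $\sum_l\alpha_l=1$ and $\beta>0$. The protocol of [1] is the case in which only $\alpha_0$ and $\alpha_\theta$ are nonzero and both are positive. Its $H_2$ analysis there assumes $\beta<2/\lambda_n$.

After diagonalizing $L$, the mode with eigenvalue $\lambda$ is an autoregression with polynomial
$$f_\lambda(z)=A(z)+\lambda B(z),\qquad A(z)=1-\sum_lp_lz^{l+1},\quad B(z)=\sum_lq_lz^{l+1},$$
where $z$ stands for the unit delay. Protocols correspond bijectively to pairs $(A,B)$ of degree at most $m$ with $A(0)=1$ and $A(1)=B(0)=0$. In particular,
$$f_\lambda(1)=\lambda B(1).\tag{5}$$

Without noise, the disagreement vanishes for all initial histories if and only if $f_{\lambda_i}\in\mathcal S_m$ for $i=2,\dots,n$. In that case, with $\epsilon_i=x_i-\frac1n\sum_jx_j$, the $H_2$ metric per mode is
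$$\bar\rho=\frac1{n-1}\lim_{t\to\infty}\mathbb E\big[\epsilon(t)^\top\epsilon(t)\big]=\frac1{n-1}\sum_{i=2}^nJ(f_{\lambda_i})\ \ge1.$$
Otherwise we set $\bar\rho=\infty$. The metric of [1] is $(n-1)\bar\rho$.

We study two design problems. In the first, the nonzero eigenvalues are only known to lie in $[\lambda_-,\lambda_+]$, where $\lambda_->0$ and $\kappa=\lambda_+/\lambda_->1$. The goal is to minimize
$$W=\sup_{\mathcal G}\bar\rho=\sup_{\lambda\in[\lambda_-,\lambda_+]}J(f_\lambda).$$
The two suprema agree for every $n$, because the complete graph with edge weights $\lambda/n$ has all its nonzero eigenvalues equal to $\lambda$. In the second problem, $\mathcal G$ is known, and we seek the infimum $\bar\rho_m^\star(\mathcal G)$ of $\bar\rho$ over all protocols (3).

## IV. Main Results

### A. Worst-Case Analysis

**Theorem 1.** *Every protocol (3) of depth $\theta=m-1$ satisfies*
$$W\ge\Gamma_m(\kappa)=\cosh^{2m}\Big(\frac{\ln\kappa}{2m}\Big).$$
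*Exactly one protocol attains equality. It is given by (2) with $s=\frac{\ln\kappa}{2m}$ and*
$$f^\star_\lambda=S-\xi(\lambda)N,\qquad\xi(\lambda)=\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}.\tag{6}$$
*This protocol also satisfies*
$$J(f_\lambda^\star)\le\Gamma_m(\kappa)\max\{1,\lambda_-/\lambda\}\qquad\text{for all }0<\lambda\le\lambda_+.\tag{7}$$

*Proof.* **Construction.** For this $s$, we have $V=\Gamma_m(\kappa)$ and $\tau=\frac{\kappa-1}{\kappa+1}=1/\xi(0)$. The family (6) is affine in $\lambda$, with $f_\lambda^\star(0)=1$ and $f^\star_0(1)=S(1)-N(1)/\tau=0$. It therefore defines a protocol (3).

For $\lambda\in[\lambda_-,\lambda_+]$ we have $|\xi|\le1$, so Lemma 3 gives $J(f^\star_\lambda)\le V$. For $0<\lambda<\lambda_-$ we have $1<\xi<1/\tau$ and
$$\frac{1-\tau^2}{1-\xi^2\tau^2}=\frac{\lambda_-\lambda_+}{\lambda(\lambda_-+\lambda_+-\lambda)}\le\frac{\lambda_-}{\lambda}.$$
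This proves (7), and in particular $W\le\Gamma_m(\kappa)$ for (6).

**Lower bound.** Take any protocol with $W<\infty$. Write $W=\cosh^{2m}s'$ with $s'\ge0$, and put $k'=\tanh s'$. Apply statement 1) of Lemma 2 at both ends of the interval. By (5),
$$(1-k')^m\le\lambda_-B(1),\qquad\lambda_+B(1)\le(1+k')^m.\tag{8}$$
Dividing gives $\kappa\le\big(\frac{1+k'}{1-k'}\big)^m=e^{2ms'}$. Hence $s'\ge s$ and $W\ge\Gamma_m(\kappa)$.

**Uniqueness.** If $s'=s$, both inequalities in (8) are equalities. By Lemma 2, all reflection coefficients of $f_{\lambda_-}$ equal $-k$, and all those of $f_{\lambda_+}$ equal $k$. This determines both polynomials, and hence $A$ and $B$. ∎

By (1), for fixed $v>1$ and $\kappa\to\infty$, the least depth at which $W\le v$ is achievable is
$$(1+o(1))\frac{\ln^2\kappa}{4\ln v}.\tag{9}$$

The optimal protocol does not destabilize the network average. By statement 2) of Lemma 3, the noise-free states converge to a common constant. This constant is the initial average when the initial history is constant in time.

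### B. Analysis on a Given Graph

A designer who knows $\mathcal G$ needs stability only at its eigenvalues, and can accept a large variance in a few modes. We now bound what this freedom is worth. For $i=2,\dots,n$, let $y_i=\lambda_i/\lambda_n$ and $\sigma_i=y_i(1-y_i)$. Define
$$K=\frac1{n-1}\sum_{i=2}^n\frac1{y_i},\qquad\sigma=\frac1{n-1}\sum_{i=2}^n\sigma_i.$$
Thus $K$ is the Kirchhoff index $n\sum_{i\ge2}\lambda_i^{-1}$ multiplied by $\lambda_n/(n(n-1))$. The number $\sigma$ measures how much of the spectrum stays away from both $0$ and $\lambda_n$.

**Theorem 2.** *For every connected weighted graph and every $m\ge1$,*
$$\frac\sigma6\,\Gamma_m(K)\ \le\ \bar\rho^\star_m(\mathcal G)\ \le\ 2\,\Gamma_m(K).$$
*If $\mathcal G$ has unit edge weights and maximum degree $\Delta\le n-2$, then $\sigma\ge1/(4\Delta^4)$.*

*Proof.* **Upper bound.** For any $\kappa>1$, use (6) with $\lambda_+=\lambda_n$ and $\lambda_-=\lambda_n/\kappa$. Averaging (7) over the spectrum gives
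$$\bar\rho_m^\star\le\Gamma_m(\kappa)\,(1+K/\kappa).\tag{10}$$
Now let $\kappa$ decrease to $K$.

**Lower bound.** Fix a protocol with $\bar\rho<\infty$, and write $J_i=J(f_{\lambda_i})$ and $E_i=E(f_{\lambda_i})$. By (5),
$$E_i=\lambda_iB(1)\,\big[\,m\lambda_iB(1)-2A'(1)-2\lambda_iB'(1)\,\big].$$
Hence $E_i=y_i\psi(y_i)$ for one affine function $\psi$. Statement 2) of Lemma 2 gives $\psi(y_j)\ge1/(y_jJ_j)>0$ for all $j\ge2$. In particular, $\psi(1)>0$.

Fix $i$ with $y_i<1$. If $y_j\le y_i$, then $y_i$ is a convex combination of $y_j$ and $1$, in which $y_j$ has weight $\frac{1-y_i}{1-y_j}\ge1-y_i$. Therefore $\psi(y_i)\ge(1-y_i)\psi(y_j)$, which yields $\sigma_i/y_j\le E_iJ_j$. If $y_j>y_i$, then $\sigma_i/y_j\le1$. Averaging over $j$ gives
$$\sigma_iK\le1+E_i\,\bar\rho.$$

Put $Y_i=\max\{J_i,\bar\rho\}$. If $1<X\le\sigma_iK/2$, then $Y_iE_i\ge\sigma_iK-1\ge X$. Statement 3) of Lemma 2 now shows that
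$$Y_i\ge k^k\,\Gamma_m(X),\quad k=\tanh\frac{\ln X}{2m},\qquad\text{whenever }1<X\le\frac{\sigma_iK}2.\tag{11}$$

Suppose that $\sigma_iK>2$, and take $X=\sigma_iK/2$. We have $k^k\ge e^{-1/e}>2/3$. Since $X\le K$, we also have $\Gamma_m(X)\ge(X/K)\Gamma_m(K)$. Thus
$$Y_i\ge\sigma_i\Gamma_m(K)/3.$$
This inequality also holds when $\sigma_iK\le2$, including the case $y_i=1$, because $Y_i\ge1$ and $\Gamma_m(K)\le K$. Averaging over $i$ and using $Y_i\le J_i+\bar\rho$ gives $2\bar\rho\ge\sigma\Gamma_m(K)/3$.

**Bounded degree.** Since $\mathcal G$ is connected and $\Delta\le n-2$, every vertex has another vertex at distance two. The corresponding entry of $\lambda_nL-L^2$ is at most $-1$. The squared Frobenius norm of this matrix is therefore $\lambda_n^4\sum_i\sigma_i^2\ge n$. Since $\sigma_i\le1/4$ and $\lambda_n\le2\Delta$, we obtain $\sum_i\sigma_i\ge n/(4\Delta^4)$. ∎

For each $\Delta$, the condition $\Delta\le n-2$ excludes only finitely many graphs, and $\bar\rho_m^\star\ge1$ on those. Hence, for all connected graphs with unit edge weights, $\bar\rho_m^\star$ equals $\Gamma_m(K)$ up to factors depending only on $\Delta$. If the spectrum does not concentrate at its ends, the leading constant of the required depth can also be found.

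**Corollary 1.** *Consider a sequence of connected graphs with $K\to\infty$. Let $\mu(\delta)$ be the fraction of indices $i\in\{2,\dots,n\}$ with $\sigma_i\ge\delta$, and assume that*
$$\lim_{\delta\downarrow0}\ \liminf\ \mu(\delta)=1,\tag{12}$$
*where the inner limit is taken along the sequence. If $m/\ln^2K\to c\in(0,\infty)$, then $\bar\rho_m^\star\to e^{1/(4c)}$. Consequently, for fixed $v>1$, the least depth at which a protocol (3) achieves $\bar\rho\le v$ is*
$$(1+o(1))\frac{\ln^2K}{4\ln v}.$$

*Proof.* Taking $\kappa=K\ln K$ in (10) and using (1) gives $\limsup\bar\rho^\star_m\le e^{1/(4c)}$.

Conversely, fix a small $\delta>0$. For any protocol with $\bar\rho<\infty$, some index with $\sigma_i\ge\delta$ has $J_i\le\bar\rho/\mu(\delta)$, and hence $Y_i\le\bar\rho/\mu(\delta)$. For large $K$, apply (11) with $X=\delta K/2$ to get
$$\bar\rho_m^\star\ge\mu(\delta)\,k^k\,\Gamma_m(\delta K/2).$$
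Here $k\to0$, so $k^k\to1$, and $\Gamma_m(\delta K/2)\to e^{1/(4c)}$ by (1). Letting $\delta\downarrow0$ proves the limit. The last claim follows because $\bar\rho^\star_m$ is nonincreasing in $m$. ∎

### C. Protocols That Reweight Local Updates

For the subclass (4), the modal polynomials are
$$f_\lambda=1-(1-\beta\lambda)P,\qquad P(z)=\sum_l\alpha_lz^{l+1},\qquad P(0)=0,\quad P(1)=1.$$
Stability over a wide interval limits the gain of such a protocol.

**Lemma 4.** *Let $M=(2m+1)^2$. If $\kappa\ge2M$ and a protocol (4) has $W<\infty$, then $\beta\lambda_+\le2eM$.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *For protocols (4) of depth $m-1$, the following statements hold.*

1) *Over nonnegative weights and gains $\beta\le2/\lambda_+$, the infimum of $W$ is $\Theta(1+\kappa/m)$ and is at least $\kappa/(4m)$. On a given graph, nonnegative weights and $\beta\le2/\lambda_n$ imply $\bar\rho\ge K/(4m)$.*
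2) *Over nonnegative weights and all gains $\beta>0$, the infimum of $W$ is $\Theta(1+\kappa/m^3)$.*
3) *Over real weights and all gains $\beta>0$, for fixed $v>1$ and $\kappa\to\infty$, the least depth at which $W\le v$ is achievable is $(1+o(1))\ln^2\kappa/\ln v$.*

*Proof.* Write $\varepsilon=\beta\lambda$.

**Lower bounds in 1) and 2).** For nonnegative weights, $0\le P'(1)\le m$. If $f_\lambda\in\mathcal S_m$, then
$$E(f_\lambda)=\varepsilon\,[\,m\varepsilon+2(1-\varepsilon)P'(1)\,].$$
The bracket lies between $m\varepsilon$ and $m(2-\varepsilon)$. By statement 2) of Lemma 2,
$$J(f_\lambda)\ge\frac1{2m\beta\lambda}\qquad\text{whenever }0<\beta\lambda\le2.\tag{13}$$
Together with $W\ge1$, this gives the lower bounds in 1).

For 2), suppose that $W<\infty$ and $\kappa\ge eM$. Lemma 4 gives $\beta\lambda_-\le2eM/\kappa\le2$. By (13),
$$W\ge\frac{\kappa}{4emM}\ge\frac{\kappa}{98m^3}.$$
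If $\kappa<eM$, the same bound follows from $W\ge1$.

**Upper bounds in 1) and 2).** For $m=1$, the gain $\beta=1/\lambda_+$ gives $W\le\kappa$. For $m\ge2$, let $\ell=\lfloor m/2\rfloor+1$ and
$$h(z)=\sum_{j=0}^{\ell-1}\Big(1-\frac j\ell\Big)z^j,\qquad\eta=h(1)=\frac{\ell+1}2,\qquad P=\frac{h^2-1}{\eta^2-1}.$$
Then $\deg P\le m$, $P(0)=0$, $P(1)=1$, and $\eta\ge\max\{3/2,\,m/4\}$. The coefficients of $h^2$ lie in $[0,\eta]$, so $0\le\alpha_l\le\eta/(\eta^2-1)\le8/m$.

First let $0<\varepsilon\le1$. Since $|P|\le1$ on $\mathbb D$, we have $f_\lambda\in\mathcal S_m$. Write $1/f_\lambda=\sum_{t\ge0}c_tz^t$, and set $c_t=0$ for $t<0$. Then $c_0=1$, $\sum_tc_t=1/\varepsilon$, and
$$c_t=(1-\varepsilon)\sum_l\alpha_lc_{t-1-l}\ge0\qquad(t\ge1).$$
Thus $c_t\le\frac8m\sum_{j<t}c_j$, which gives $c_t\le\frac8m(1+\frac8m)^{t-1}\le8e^8/m$ for $1\le t\le m$. For $t>m$, the term $c_t$ is at most the largest of its $m$ predecessors, so the bound persists. By Parseval's identity,
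$$J(f_\lambda)=\sum_tc_t^2\le1+\frac{8e^8}{m\varepsilon}.$$

Next let $1\le\varepsilon\le\eta^2$, and put $\zeta=\frac{\varepsilon-1}{\eta^2-1}\in[0,1]$. Then
$$f_\lambda=1-\zeta+\zeta h^2=h\cdot\big(\zeta h+(1-\zeta)/h\big).$$
On $\mathbb T$, the function $2\operatorname{Re}h-1$ is the nonnegative Fejér kernel, so $\operatorname{Re}h\ge1/2$ on $\mathbb D$. Both factors above thus have positive real part, and $f_\lambda\in\mathcal S_m$. The mean value property gives
$$1=\Big\langle\operatorname{Re}\frac h{f_\lambda}\Big\rangle=\Big\langle\frac{(1-\zeta+\zeta|h|^2)\operatorname{Re}h}{|f_\lambda|^2}\Big\rangle\ge\frac{J(f_\lambda)}8.$$

The choice $\beta=1/\lambda_+$ now gives $W\le1+8e^8\kappa/m$. The choice $\beta=\eta^2/\lambda_+$ gives $W\le8+128e^8\kappa/m^3$.

**Proof of 3).** Let $m/\ln^2\kappa\to c\in(0,\infty)$. By monotonicity in $m$, it suffices to show that the infimum of $W$ tends to $e^{1/c}$.

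For the lower bound, write a finite $W$ as $(1-k^2)^{-m}$ with $k\in[0,1)$. For large $\kappa$, Lemmas 2 and 4 give
$$(1-k)^m\le f_{\lambda_-}(1)=\beta\lambda_-\le2eM/\kappa.$$
Hence $k\ge(1-o(1))\ln\kappa/m$, and $\ln W\ge mk^2\ge(1-o(1))/c$.

For the upper bound, choose $k$ in (2) so that $(1-k)^m=\varepsilon_0:=1/(2m^2\kappa)$. Then $k=(1+o(1))\ln\kappa/m$ and $V\to e^{1/c}$. Let $f=S-N$, so that $f(1)=\varepsilon_0$. By Lemma 3, $f\in\mathcal S_m$ and $J(f)\le V$. Take
$$P=\frac{1-f}{1-\varepsilon_0},\qquad\beta=\frac{\varepsilon_0}{\lambda_-}.$$
For $\lambda\in[\lambda_-,\lambda_+]$, this gives
$$f_\lambda=\frac{f+\nu}{1+\nu},\qquad\nu=\frac{\beta\lambda-\varepsilon_0}{1-\beta\lambda}\in[0,m^{-2}].$$
We compare $f+\nu$ with $f$ on $\mathbb T$, for any $\nu\in[0,m^{-2}]$.

- If $|\arg z|\ge m^{-2}$, then $|z-1|\ge1/(2m^2)$. Lemma 3 gives $|f|\ge1/(8m\sqrt V)$, so $|f+\nu|\ge(1-8\sqrt V/m)|f|$.
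- If $|\arg z|<m^{-2}$, then $|\arg(S+N)|\le1/m$, because $S+N$ has nonnegative coefficients and degree at most $m$. Also $\operatorname{Re}\big(f\,\overline{(S+N)}\big)=1/V>0$. Thus $|\arg f|\le\frac\pi2+\frac1m$, and $|f+\nu|\ge\cos(1/m)\,|f|$.

So $|f+\nu|\ge(1-o(1))|f|>0$ on $\mathbb T$, uniformly in $\nu$. By the argument principle, $f+\nu$ has as many zeros in $\mathbb D$ as $f$, namely none. Therefore $W\le(1+o(1))V$. ∎

## V. Discussion

### A. Short Memory and a Numerical Example

For $\theta=1$, the protocol of Theorem 1 is
$$u_i(t)=(1+k^2)\,\frac{\varphi_i(t)+\varphi_i(t-1)}2-k^2x_i(t),\qquad k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\beta=\frac2{\lambda_-+\lambda_+}.$$
This is an over-relaxed version of the balanced protocol of [1]. It achieves $W=(\sqrt\kappa+1)^4/(16\kappa)$.

For fixed $m$ and $\kappa\to\infty$, we have $\Gamma_m(\kappa)\sim\kappa/4^m$. Each of the first few steps of memory thus divides the optimal metric by about four. Table I evaluates the formulas at $\kappa=10^4$.

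**Table I.** Worst-case metric $W$ for $\kappa=10^4$.

| Depth $\theta$ | 1 | 3 | 7 | 15 | 31 |
|---|---|---|---|---|---|
| Lower bound $\kappa/(4m)$ for the protocol of [1] with $\beta\le2/\lambda_+$ | 1250 | 625 | 312 | 156 | 78 |
| Exact optimum $\Gamma_m(\kappa)$ | 650.4 | 83.7 | 12.4 | 3.70 | 1.94 |

### B. Required Depth over Typical Graph Families

Take unit edge weights. For chains, $2d$-regular ring lattices with fixed $d$, and square two-dimensional tori, the eigenvalues sample a fixed nonconstant trigonometric polynomial on a uniform grid. The limiting spectral distribution has no atoms, and $\lambda_n$ tends to the maximum of the polynomial. Hence (12) holds.

For chains and ring lattices, $K$ is of order $n$. By Corollary 1, the least depth giving $\bar\rho\le v$ is
$$(1+o(1))\frac{\ln^2n}{4\ln v}.$$
By statement 1) of Theorem 3, the protocol of [1] with $\beta<2/\lambda_n$ cannot reach this target unless $m\ge K/(4v)$, which is linear in $n$. For two-dimensional tori, $K$ is of order $\ln n$, and the least depth is $(1+o(1))(\ln\ln n)^2/(4\ln v)$.

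### C. Scope of the Results

The lower bounds concern the class (3), whose only memory is a window of past states. They do not cover agent-dependent or time-varying weights, nonlinear rules, or controllers with separate noise-free internal states. The two bounds of Theorem 2 are far apart when $\sigma$ is small, as on large stars.

As in [1], only process noise is modeled. The optimal protocol has total coupling gain $\sum_lq_l=\sqrt{\kappa/\Gamma_m(\kappa)}\,/\lambda_+$, which is large for deep memory. We make no claim about measurement noise or convergence speed. The weights and the depth also depend on the network, so there is no conflict with the scaling laws for static feedback in [5].

## VI. Conclusion

For linear time-invariant consensus protocols with shared weights on undirected graphs, the best worst-case $H_2$ metric per mode at depth $\theta$ is exactly $\Gamma_{\theta+1}(\kappa)$. On a known graph with unit edge weights and bounded degree, the same law holds up to constants, with the normalized Kirchhoff index in place of $\kappa$. Reweighting only the local updates multiplies the depth needed in the worst case by four asymptotically. Requiring those weights to be nonnegative raises it from order $\ln^2\kappa$ to order $\kappa^{1/3}$. The corresponding limits under measurement noise and for agent-dependent weights are left open.

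## Appendix A: Proof of Lemma 2

Let $f=F_m$ as in Lemma 1, and write $k_j=\tanh t_j$. Then
$$J(f)=\prod_{j=1}^m\cosh^2t_j,\qquad f(1)=\prod_{j=1}^m(1+k_j)=\prod_{j=1}^m\frac{e^{t_j}}{\cosh t_j}.$$

**Proof of 1).** Write $J(f)=\cosh^{2m}s'$ with $0\le s'\le s$, and let $\bar t$ be the mean of the $t_j$. By strict convexity of $\ln\cosh$, we have $|\bar t|\le s'$, with equality only if all $t_j$ coincide. Now $f(1)=(e^{\bar t}/\cosh s')^m$ and $e^{\pm s'}/\cosh s'=1\pm\tanh s'$, so both bounds follow. Equality on the left or right requires $s'=s$ and, respectively, $\bar t=-s$ or $\bar t=s$. All $t_j$ then equal $\bar t$.

**Proof of 2).** Let $d_j=jF_j(1)-2F_j'(1)$. The recursion gives
$$F_j(1)=(1+k_j)F_{j-1}(1),\qquad F_j'(1)=(1-k_j)F'_{j-1}(1)+jk_jF_{j-1}(1).$$
Hence $d_j=(1-k_j)[d_{j-1}+F_{j-1}(1)]$, and
$$J(F_j)F_j(1)d_j=J(F_{j-1})F_{j-1}(1)d_{j-1}+J(F_{j-1})F_{j-1}(1)^2.$$
Put $\Pi_j=J(F_j)F_j(1)^2=e^{2(t_1+\dots+t_j)}$. Summing over $j$ and using $d_0=0$ gives the Christoffel–Darboux identity
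$$J(f)E(f)=\sum_{j=0}^{m-1}\Pi_j.\tag{14}$$
The claim follows from $\Pi_0=1$.

**Proof of 3).** Let $\gamma=2(ks-\ln\cosh s)$. As a function of $k$, it vanishes at $0$ and has derivative $2s\ge2k$. Thus $\gamma\ge k^2$.

The tangent to $\ln\cosh$ at $s$ gives $2\ln\cosh t\ge2kt-\gamma$ for all real $t$. Apply this to $t_1,\dots,t_j$, and use $\cosh t\ge1$ for the remaining factors of $J(f)$. We obtain
$$\ln J(f)\ge k\ln\Pi_j-j\gamma,\qquad0\le j\le m.$$
On the other hand, $\ln\Gamma_m(X)=k\ln X-m\gamma$. Subtracting gives
$$\Pi_j\le X\Big(\frac{J(f)}{\Gamma_m(X)}\Big)^{1/k}e^{-(m-j)k}.$$
Since $\sum_{l\ge1}e^{-lk}\le1/k$, identity (14) yields
$$J(f)E(f)\le\frac Xk\Big(\frac{J(f)}{\Gamma_m(X)}\Big)^{1/k}.$$
Multiply by $Y/J(f)$, which is at most $(Y/J(f))^{1/k}$. Then
$$X\le YE(f)\le\frac Xk\Big(\frac Y{\Gamma_m(X)}\Big)^{1/k},$$
which rearranges to $Y\ge k^k\Gamma_m(X)$. ∎

## Appendix B: Proof of Lemma 3

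For $|r|<1$,
$$1-\Big|\frac{k+r}{1+kr}\Big|^2=\frac{(1-k^2)(1-|r|^2)}{|1+kr|^2}.$$
Hence $\big|\frac{k+r}{1+kr}\big|\le\frac{k+|r|}{1+k|r|}$, with equality only for real $r\ge0$. With $r_j=N_j/S_j$, recursion (2) reads
$$S_j=S_{j-1}(1+kr_{j-1}),\qquad r_j=z\,\frac{k+r_{j-1}}{1+kr_{j-1}}.\tag{15}$$
By induction and the addition formula for $\tanh$, we have $S_j\ne0$ and $|r_j|\le\tanh(js)$ on $\mathbb D$. In particular, $r=N/S$ satisfies $|r|\le\tau$ and $r(0)=0$.

On $\mathbb T$, each step of (2) multiplies $|S_j|^2-|N_j|^2$ by $1-k^2$. Thus $|S|^2-|N|^2=1/V$ there.

**Proof of 1).** Since $|\xi r|<1$, the polynomial $S-\xi N=S(1-\xi r)$ lies in $\mathcal S_m$. On $\mathbb T$ we have $|S|^{-2}=V(1-|r|^2)$, so
$$J(S-\xi N)=V\Big\langle\frac{1-|r|^2}{1-\xi^2|r|^2}\cdot\operatorname{Re}\frac{1+\xi r}{1-\xi r}\Big\rangle.$$
The second factor is positive and has mean one. The first is monotone in $|r|^2\in[0,\tau^2]$, so it is at most the larger of its two endpoint values.

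**Proof of 2).** The zeros in question are the points where $r_m=\tau$, and $z=1$ is one of them. For $m=1$, we have $r_1=kz$, so it is the only one. For $m\ge2$, the equality $|r_m|=\tau$ forces equality at every step of the induction above. This requires $|z|=1$ and $r_1=kz\ge0$, so again $z=1$. The zero is simple because (15) gives, by induction,
$$r_j'(1)=r_j(1)+\frac{1-k^2}{(1+kr_{j-1}(1))^2}\,r'_{j-1}(1)>0.$$

**Proof of 3).** The identity has already been shown. For the inequality, let $D_j=S_jN_{j+1}-N_jS_{j+1}$. The linear map in (2) has determinant $(1-k^2)z$, and $D_0=kz$. Hence $D_m=kz^{m+1}/V$. Put $f=S-N$ and $g=S+N$. Expanding $D_m$ gives
$$(z-1)\,S\,(kS+N)=k\,\big(z^{m+1}/V-fg\big).$$
On $\mathbb T$ we have $1/V=\operatorname{Re}(f\bar g)\le|f||g|$, so the right side has modulus at most $2|f||g|$.

If $|f|\le|g|/2$, then both $S=\frac{g+f}2$ and $kS+N=\frac{(1+k)g-(1-k)f}2$ have modulus at least $|g|/4$. This gives $|z-1|\le32|f|/|g|$. If $|f|>|g|/2$, the same inequality follows from $|z-1|\le2$. Finally, $1/|g|\le V|f|$, so $|z-1|\le32V|f|^2$. ∎

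## Appendix C: Proof of Lemma 4

Let $T=\beta\lambda_+-1$. We may assume that $T>0$. Since $\beta\lambda_--1<T/\kappa$ and $W<\infty$, the polynomial $1+tP$ has no zero in $\mathbb D$ for any $t\in[T/\kappa,T]$. Consider
$$H=\frac{1+TP}{1+TP/\kappa}.$$
If $H(z)=-y$ for some $y\ge0$ and $z\in\mathbb D$, then $1+tP(z)=0$ with $t=\frac{T+yT/\kappa}{1+y}\in[T/\kappa,T]$, which is impossible. So $H$ omits $(-\infty,0]$.

Its principal square root therefore has positive real part and equals one at the origin. By the Schwarz lemma, $|H(z)|\le\big(\frac{1+|z|}{1-|z|}\big)^2$ for $|z|<1$. This bound equals $M$ on the circle $|z|=R:=\frac m{m+1}$.

On that circle, the polynomial $g=1+TP$ satisfies
$$|g|\le M\Big|1-\frac1\kappa+\frac g\kappa\Big|\le M+\frac{|g|}2,$$
so $|g|\le2M$. Applying the maximum principle to $z^{-m}g(z)$ on $|z|\ge R$ gives
$$\beta\lambda_+=g(1)\le2MR^{-m}\le2eM.$$
This proves the lemma. ∎
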